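# Estimation of Order Restricted Location/Scale Parameters When the Copula Is Unknown: A Sharp Threshold for Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study component-wise estimation of two ordered location or scale parameters when the marginal error distributions are known and their dependence is not. For a large class of convex losses and light-tailed marginals, we find the critical ratio of the two error scales. Below it, one estimator improves on the best equivariant estimator under every copula. Above it, no equivariant estimator does. The ratio is determined by the sign of a one-dimensional rearrangement integral, and it equals one for marginals of a common shape. For a common symmetric shape and an even loss, estimators of truncation type have the smaller threshold one half. Normal, logistic, Laplace, gamma and Weibull marginals illustrate the results.

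**Keywords:** Copula; Dispersive order; Inadmissibility; Location equivariant estimator; Rearrangement inequality; Restricted parameter space.

## 1. Introduction

Ordered parameters $\theta_1\le\theta_2$ are often estimated from paired measurements, such as readings of two instruments on the same subject. Each error distribution may be known from a separate calibration, which says nothing about their dependence. The best location or scale equivariant estimator (BLEE or BSEE) of $\theta_i$ is unaffected by this, because both it and its risk involve only one marginal. Estimators that exploit the order use both observations, so their risks depend on the copula.

Improved estimation under order restrictions is surveyed by van Eeden (2006). Cohen and Sackrowitz (1970) and Kubokawa and Saleh (1994) treat independent observations. Hwang and Peddada (1994) work with elliptical families, and Patra and Kumar (2017) with the bivariate normal. The work closest to ours is that of Garg and Misra (2021, 2023), who carry the methods of Stein (1964) and of Brewster and Zidek (1974) over to a general, completely specified joint density. In their normal example the correction to $X_1$ changes direction as the correlation crosses $\sigma_1/\sigma_2$, and their data analysis uses an estimated correlation. This suggests a question that we have not found in the literature: *when can the order restriction be exploited with no knowledge of the dependence?*

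Write the errors as $Z_1$ and $\sigma Z_2$. We construct a number $\kappa\in(0,\infty]$ from the loss and the two marginals. An equivariant improvement valid for all copulas exists if $\sigma<\kappa$ and does not exist if $\sigma>\kappa$ (Theorems 2.1.1 and 2.1.2). The negative statement covers every measurable equivariant estimator and needs no likelihood ratio ordering. For marginals ordered in dispersion we also decide the case of equality.

Two consequences concern common models. For a common symmetric shape, an even loss and $1/2<\sigma<1$, improvements exist, but each must alter the BLEE even at arbitrarily large values of $X_2-X_1$ (Theorem 2.1.3). For positive log-concave densities and a strictly convex loss, at least one of the two BLEEs can be improved unless the error distributions agree up to translation (Corollary 2.2.1).

We use the rearrangement inequality for fixed marginals (see Cambanis et al. (1976)) and a two-function form of Landau's theorem on Laplace transforms (see Widder (1941)). Linearizing the risk about the BLEE is a familiar device; see Brown (1979). Exponential moments play a comparable decisive role in the work of Aubrun and Nechita (2009) on stochastic domination after convolution.

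Section 2 treats location parameters and Section 3 scale parameters. Section 4 returns to the data of Garg and Misra (2021), and Section 5 lists what remains open.

## 2. Copula-Free Improvements for Location Parameters

Let
$$X_1=\theta_1+Z_1,\qquad X_2=\theta_2+\sigma Z_2,\qquad \lambda=\theta_2-\theta_1\ge 0,$$
where $\sigma>0$ is known and $Z_i$ has a known absolutely continuous distribution function $F_i$, with quantile function $Q_i$. A *coupling* is any joint distribution $P$ with these marginals. The *comonotone* coupling is the one with $Z_2=Q_2(F_1(Z_1))$. Put
$$D=X_2-X_1,\qquad Y=\sigma Z_2,\qquad U=Y-Z_1 .$$
The loss of an estimate $d$ of $\theta_1$ is $W(d-\theta_1)$, where:

**(C1)** $W$ is convex, $W(0)=0$, and $W(t)>0$ for $t\ne0$.

**(C2)** $\log W(t)=o(|t|)$ as $t\to-\infty$.

Examples are $|t|^r$ with $r\ge1$, the quantile losses, and the LINEX loss $e^t-t-1$. Let $w$ be the right derivative of $W$, and let $\Omega=W+|w|$. Since $|w(t)|\le W(t-1)+W(t+1)$, the function $\Omega(t)e^{at}$ is bounded on every half-line $(-\infty,z]$ when $a>0$. The letters $c,C,K$ denote positive finite constants that may change from line to line.

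For a measurable $G\ge0$ on $[0,\infty)$, write $\widehat G(s)=\int_0^\infty e^{s\lambda}G(\lambda)\,d\lambda$. The next lemma reduces to Landau's theorem when $G_2=0$.

**Lemma 2.1.** Let $\widehat G_1$ and $\widehat G_2$ be finite for $s<s_0$. Let $\alpha_1,\alpha_2,\beta$ be real analytic near $s_0$, with $\alpha_j(s_0)>0$. If $\alpha_1\widehat G_1+\alpha_2\widehat G_2=\beta$ on an interval $(s_0-\epsilon,s_0)$, then both transforms are finite at some $s>s_0$.

*Proof.* Let $\alpha_{j,n},\beta_n,g_{j,n}$ be the Taylor coefficients of $\alpha_j,\beta,\widehat G_j$ at $s_0-r$. Then
$$g_{j,n}=\frac1{n!}\int_0^\infty\lambda^ne^{(s_0-r)\lambda}G_j(\lambda)\,d\lambda\ge0 .$$
By Cauchy's estimates, for some $c>0$ and all small $r$,
$$\alpha_{j,0}\ge2c,\qquad\sum_{n\ge1}|\alpha_{j,n}|(2r)^n\le c,\qquad\sum_{n\ge0}|\beta_n|(2r)^n<\infty .$$
Equate the $n$th coefficients in the identity, multiply by $(2r)^n$ and sum over $n\le N$. This gives
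$$c\sum_{n\le N}(g_{1,n}+g_{2,n})(2r)^n\le\sum_{n\ge0}|\beta_n|(2r)^n .$$
As $N\to\infty$, the sum on the left increases to $\widehat G_1(s_0+r)+\widehat G_2(s_0+r)$. ∎

### 2.1. Estimation of the Smaller Location Parameter $\theta_1$

We make two assumptions on the marginals.

**(A1)** For some $\epsilon>0$, the expectations $Ee^{\epsilon|Z_1|}$, $Ee^{\epsilon|Z_2|}$ and $E[W(Z_1+x)^{1+\epsilon}]$, $x\in\mathbb R$, are finite. The function $x\mapsto EW(Z_1-x)$ has a unique minimizer.

**(A2)** $Z_2$ is unbounded below, and $\{b>0:Ee^{-bZ_2}<\infty\}$ is an open interval $(0,b^*)$ with $b^*\le\infty$.

Every log-concave density that is unbounded below satisfies (A2). The case where $Z_2$ is bounded below is elementary; see Remark 2.1.1.

Translate $Z_1$ so that the minimizer in (A1) is $0$. The BLEE is then $X_1$, with risk $R_0=EW(Z_1)$, and $Ew(Z_1)=0$. Hence $p=P(Z_1<0)$ lies in $(0,1)$. Translate $Z_2$ so that $P(Z_2<0)=p$ as well. These changes only translate the function $\psi$ below and its argument.

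An equivariant estimator $\delta_\psi=X_1-\psi(D)$ has risk
$$R(\lambda,P,\psi)=E_P\,W\big(Z_1-\psi(\lambda+U)\big).$$
We call $\delta_\psi$ a **copula-free improvement** if $R(\lambda,P,\psi)\le R_0$ for all $\lambda\ge0$ and all couplings $P$ having a joint density, with strict inequality at least once.

For $a>0$, let $q_a$ be the quantile function of $w(Z_1)e^{aZ_1}$. This variable is bounded below. For $0<b<b^*$, the rearrangement inequality gives
$$J(a,b):=\min_P E_P\big[w(Z_1)e^{aZ_1-bZ_2}\big]=\int_0^1q_a(u)\,e^{-bQ_2(u)}\,du\ \in(-\infty,\infty].\tag{2.1.1}$$
The minimum is attained by a coupling $P_a$ that makes $w(Z_1)e^{aZ_1}$ and $Z_2$ comonotone. The function $w(z)e^{az}$ is negative for $z<0$, and positive and increasing for $z>0$. So $P_a$ agrees with the comonotone coupling on $\{Z_1>0\}$. Also, $q_a$ and $Q_2$ have the same sign almost everywhere. Thus $J(a,b)$ is non-increasing in $b$, and strictly decreasing where it is finite.

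Define the **critical ratio** $\kappa$ and an auxiliary ratio $\kappa_0$ by
$$\kappa=\sup\Big\{\frac ba:\ a>0,\ 0<b<b^*,\ J(a,b)>0\Big\},\qquad\kappa_0=\frac{\int_0^1w(Q_1(u))\,Q_1(u)\,du}{\int_0^1w(Q_1(u))\,Q_2(u)\,du}.$$
Both integrals in $\kappa_0$ are positive.

By (A1) and Hölder's inequality, there is $s_->0$ with
$$\sup_P E_P\big[\Omega(Z_1)(1+U^2)e^{s_-|U|}\big]<\infty .\tag{2.1.2}$$

**Lemma 2.1.1.** We have $\kappa\ge\kappa_0$. If $cQ_2-Q_1$ is non-decreasing, then $\kappa\le c$.

*Proof.* By (2.1.2) and $Ew(Z_1)=0$, as $a\downarrow0$,
$$\frac{J(a,\sigma a)}a\longrightarrow\min_PE_P[w(Z_1)(Z_1-\sigma Z_2)]=\int_0^1w(Q_1)(Q_1-\sigma Q_2)\,du .$$
The limit is positive for every $\sigma<\kappa_0$, which proves the first claim.

For the second, let $b\ge ca$. Then $e^{aQ_1-bQ_2}$ is non-increasing, while $w(Q_1)$ is non-decreasing with integral zero. The comonotone coupling therefore shows that $J(a,b)\le0$. ∎

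We now state the two halves of the main result.

**Theorem 2.1.1.** Assume (C1), (C2), (A1) and (A2), and let $\sigma<\kappa$. Then $J(a,\sigma a)>0$ for some $a\in(0,b^*/\sigma)$. For such an $a$ and any $0<j<J(a,\sigma a)$, the function
$$\psi(t)=\min\{1,e^{-a(t+\tau)}\}$$
satisfies, for all sufficiently large $\tau$,
$$R(\lambda,P,\psi)\le R_0-je^{-a(\lambda+\tau)}\qquad\text{for all }\lambda\ge0\text{ and all couplings }P .$$

*Proof.* The existence of $a$ follows from the monotonicity of $J$ in $b$. Put $\eta=e^{-a(\lambda+\tau)}\le e^{-a\tau}$ and $y=\min\{1,\eta e^{-aU}\}$. By convexity,
$$\frac{R_0-R(\lambda,P,\psi)}\eta\ge E_P[I],\qquad I=\frac y\eta\,w(Z_1-y).$$
It is enough to show that $\liminf E_{P_n}[I]\ge J(a,\sigma a)$ for any couplings $P_n$ and any $\eta_n\downarrow0$.

The set of couplings is weakly compact. Passing to a subsequence and using Skorokhod's representation, we may assume $(Z_1^n,Z_2^n)\to(Z_1,Z_2)$ almost surely, where the limit has a coupling $P$ as its law. The function $w$ is almost surely continuous at $Z_1$, so $I_n\to w(Z_1)e^{-aU}$. Moreover,
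$$I_n\ge-|w(Z_1^n-1)|\,e^{aZ_1^n}\,\mathbf 1\{Z_1^n<1\}\,e^{-aY^n}\ge-Ke^{-aY^n},$$
and $Ee^{-aY^n}$ is finite and does not depend on $n$. Fatou's lemma, applied to $I_n+Ke^{-aY^n}$, gives
$$\liminf E[I_n]\ge E_P[w(Z_1)e^{-aU}]\ge J(a,\sigma a).\qquad∎$$

**Theorem 2.1.2.** Assume (C1), (C2), (A1) and (A2), and let $\sigma>\kappa$. Then there is no copula-free improvement.

The proof needs two lemmas. The first removes all irregularity from $\psi$.

**Lemma 2.1.2.** If a copula-free improvement exists, then there is a function $\psi\not\equiv0$ with the following property:

**(S)** $\psi$ is continuous, is bounded on every half-line $[-T,\infty)$, and satisfies $R(\lambda,P,\psi)\le R_0$ for all $\lambda\ge0$ and *all* couplings $P$.

If the original function vanishes on some half-line $[t_1,\infty)$, so does the new one.

*Proof.* Let $\delta_{\psi_0}$ be an improvement. Then $\psi_0$ is not zero almost everywhere. Since $W(t)\ge c(|t|-1)$, the independent coupling gives $E|\psi_0(\lambda+U)|\le K$ for all $\lambda\ge0$.

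Given $T$, choose $m\le-T$ with $P(m-1\le U\le m)>0$ under independence. This is possible by (A2). For $x\ge-T$, integrate the last bound over $\lambda\in[x-m,x-m+2]$ to obtain
$$P(m-1\le U\le m)\int_x^{x+1}|\psi_0(t)|\,dt\le2K .$$
Hence, for $0<\epsilon\le1$, the function $\psi(t)=\epsilon^{-1}\int_0^\epsilon\psi_0(t+v)\,dv$ is continuous and bounded on every $[-T,\infty)$. It is not identically zero when $\epsilon$ is small.

By Jensen's inequality, $R(\lambda,P,\psi)\le R_0$ whenever $P$ has a density. Every coupling is the weak limit of its checkerboard approximations, which are couplings with densities. The risk of $\delta_\psi$ is weakly lower semicontinuous in $P$, so the inequality extends to all couplings. The last assertion is clear. ∎

Put $s^*=b^*/\sigma$, fix $s_1\in(0,s^*)$, and define
$$M(s)=Ee^{-sY},\qquad A(s)=\int_p^1\Omega(Q_1(u))\,e^{s(Q_1(u)-\sigma Q_2(u))}\,du .$$
For $s\ge0$ we have $M(s)\ge p$. Whether $s^*$ is finite or infinite, (A2) implies
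$$e^{-Cs}M(s)\to\infty\quad\text{as }s\uparrow s^*,\ \text{ for every }C.\tag{2.1.3}$$
Consider the following tail condition.

**(B1)** For some $\gamma\in(0,1)$, we have $A(s)\le KM(s)^\gamma$ on $[s_1,s^*)$.

Let $\mathcal P$ be the set of couplings that agree with the comonotone coupling on $\{Z_1>z\}$ for some $z\ge0$. For such a coupling, (B1) gives
$$E_P[\Omega(Z_1)e^{-sU}]\le A(s)+M(s)\sup_{x\le z}\Omega(x)e^{sx}\le Ke^{zs}M(s),\qquad s_1\le s<s^*.\tag{2.1.4}$$
Together with (2.1.2), this shows that
$$h_P(s)=E_P[w(Z_1)e^{-sU}],\qquad H_P(s)=h_P(s)/s$$
are analytic on $(-s_-,s^*)$. Here $h_P(0)=0$ and $H_P(0)=-E_P[w(Z_1)U]$. The second condition we need is:

**(B2)** For each $s\in[0,s^*)$, some $P\in\mathcal P$ has $H_P(s)<0$.

The opposite sign is always available. For $z\ge0$, let $P^z\in\mathcal P$ be comonotone on $\{Z_1>z\}$ and make $Z_1,Z_2$ conditionally independent on $\{Z_1\le z\}$. With $q=F_1(z)\ge p$,
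$$h_{P^z}(s)=\int_q^1w(Q_1)e^{s(Q_1-\sigma Q_2)}du+\frac1q\,E\big[w(Z_1)e^{sZ_1};Z_1\le z\big]\int_0^qe^{-s\sigma Q_2}du .\tag{2.1.5}$$
The expectation in (2.1.5) increases with $s$. For $s>0$ it is positive when $z$ is large, because $E[w(Z_1)e^{sZ_1}]>Ew(Z_1)=0$. Also, $H_{P^z}(0)\to E[w(Z_1)Z_1]>0$ as $z\to\infty$. So for each $s\in[0,s^*)$ we have $H_{P^z}(s)>0$ for all large $z$.

**Lemma 2.1.3.** Assume (B1), and let $\psi$ satisfy (S). If (B2) holds, or if $\psi$ vanishes on a half-line $[t_1,\infty)$, then $\psi\equiv0$.

*Proof.* **Step 1: an identity from which $\psi$ is eliminated.** Fix $T>0$, and let $\phi=\psi\mathbf 1_{[-T,\infty)}$, which is bounded. Put
$$B(x,y)=W(x-y)-W(x)+yw(x)\ge0 .$$
For $P\in\mathcal P$ and $\lambda\ge0$, define
$$G_P(\lambda)=E_P[w(Z_1)\phi(\lambda+U)]+E_P[W(Z_1);\ \lambda+U<-T].$$
In the inequality $R(\lambda,P,\psi)\le R_0$, discard the loss of $\delta_\psi$ on the event $\{\lambda+U<-T\}$. This gives
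$$G_P(\lambda)\ge E_P\,B\big(Z_1,\phi(\lambda+U)\big)\ge0 .\tag{2.1.6}$$
The function $G_P$ is bounded. For $-s_-<s<0$, Fubini's theorem gives
$$\widehat G_P(s)=h_P(s)\int_{-T}^\infty e^{st}\phi(t)\,dt+r_P(s),$$
where
$$r_P(s)=\int_0^\infty e^{s\lambda}E_P[W(Z_1);\lambda+U<-T]\,d\lambda-\int_{-\infty}^0e^{s\lambda}E_P[w(Z_1)\phi(\lambda+U)]\,d\lambda .$$
The first integral in $r_P$ converges absolutely for $s<s^*$ by (2.1.4), and the second for $s>-s_-$ by (2.1.2). So $r_P$ is analytic on $(-s_-,s^*)$. With $z$ as in (2.1.4),
$$|r_P(s)|\le Ke^{(z-T)s}M(s)+K_T,\qquad s_1\le s<s^*,\tag{2.1.7}$$
where $K$ does not depend on $T$.

For $P,P'\in\mathcal P$, eliminating the transform of $\phi$ yields
$$H_{P'}\,(\widehat G_P-r_P)=H_P\,(\widehat G_{P'}-r_{P'}).\tag{2.1.8}$$
By analytic continuation, (2.1.8) holds on every interval $(-s_-,x)$, $x\le s^*$, on which both transforms are finite.

**Step 2: $\widehat G_P(s)<\infty$ for all $P\in\mathcal P$ and $s<s^*$.** If $\psi$ vanishes on $[t_1,\infty)$, this follows from (2.1.4) and the bound
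$$G_P(\lambda)\le K\,E_P[\Omega(Z_1);\,U\le\max(t_1,-T)-\lambda].$$

Suppose instead that (B2) holds. Let $s_0\ge0$ be the infimum of the abscissas of convergence of $\widehat G_P$ over $P\in\mathcal P$, and suppose $s_0<s^*$. Choose $P,P'\in\mathcal P$ with $H_P(s_0)>0>H_{P'}(s_0)$. Then (2.1.8) reads
$$(-H_{P'})\,\widehat G_P+H_P\,\widehat G_{P'}=H_P\,r_{P'}-H_{P'}\,r_P .$$
By Lemma 2.1, $\widehat G_P(s_0+\epsilon)<\infty$ for some $\epsilon>0$. Decrease $\epsilon$ so that $s_0+\epsilon<s^*$ and $H_P>0$ on $[s_0,s_0+\epsilon]$.

By the definition of $s_0$, some $\widehat G_{P''}$ has its abscissa $x$ in $[s_0,s_0+\epsilon)$. To the left of $x$, (2.1.8) gives
$$\widehat G_{P''}=r_{P''}+\frac{H_{P''}}{H_P}(\widehat G_P-r_P),$$
and the right side is analytic at $x$. This contradicts Lemma 2.1 with $G_2=0$. Hence $s_0\ge s^*$.

**Step 3: the limit $s\uparrow s^*$.** Suppose $\psi\not\equiv0$. Then $\psi/y_0\ge1$ on an interval $[t_0,t_0+\ell]$, for some $y_0\ne0$ and $\ell>0$. Uniqueness of the BLEE gives
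$$EB(Z_1,y_0)=EW(Z_1-y_0)-R_0>0 .$$
Fix $z$ so large that $E[B(Z_1,y_0);|Z_1|\le z]>0$ and $h_{P^z}>0$ on $[s_1,s^*)$. Take $T\ge-t_0$. In this step $c,C,K$ do not depend on $T$.

Put $L=z+|t_0|$. On the event $\{|Z_1|\le z,\ Y\le-L\}$ we have $U\le t_0$, and $P^z$ is at least the product measure there. Also, $B(x,y)\ge B(x,y_0)$ when $y/y_0\ge1$, by convexity. Multiply (2.1.6) by $e^{s\lambda}$ and integrate, keeping only this event and the values $\lambda\in[t_0-U,\,t_0+\ell-U]$. We obtain
$$\widehat G_{P^z}(s)\ge\ell\,e^{s(t_0-z)}\,E[B(Z_1,y_0);|Z_1|\le z]\,\big(M(s)-e^{sL}\big)\ge ce^{-Cs}M(s)\tag{2.1.9}$$
for $s$ close to $s^*$, where the last step uses (2.1.3).

Next, (2.1.5) with $z=0$, together with (B1) and (2.1.3), gives
$$h_{P^0}(s)\le KM(s)^\gamma-ce^{-Cs}(M(s)-1)\le-\tfrac c2e^{-Cs}M(s)$$
for $s$ close to $s^*$. By (2.1.4), it follows that $0<-h_{P^z}/h_{P^0}\le Ke^{Cs}$ for such $s$.

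Apply (2.1.8) to $P^z$ and $P^0$, and use $\widehat G_{P^0}\ge0$ and (2.1.7):
$$\widehat G_{P^z}(s)\le|r_{P^z}(s)|+Ke^{Cs}|r_{P^0}(s)|\le Ke^{(C-T)s}M(s)+K_Te^{Cs}.$$
Choose $T$ so large that, for all $s\ge s_1$, the first term on the right is at most half the lower bound in (2.1.9). Then $M(s)\le K_T'e^{Cs}$ for $s$ close to $s^*$, contradicting (2.1.3). ∎

*Proof of Theorem 2.1.2.* By Lemmas 2.1.2 and 2.1.3, it suffices to verify (B1) and (B2). Choose $\gamma\in(0,1)$ and $\epsilon>0$ with $\gamma\sigma>(1+\epsilon)\kappa$.

For $s_1\le s<s^*$ we have $J((1+\epsilon)s,\gamma\sigma s)\le0$. Splitting the integral in (2.1.1) at $p$ gives
$$\int_p^1w(Q_1)\,e^{(1+\epsilon)sQ_1-\gamma\sigma sQ_2}\,du\le M(\gamma s)\,\sup_{x<0}|w(x)|e^{s_1x}\le KM(s)^\gamma .$$
For $x>0$, we have $\Omega(x)\le(1+x)w(x)\le Ke^{\epsilon s_1x}w(x)$. Since $Q_2>0$ on $(p,1)$, (B1) follows.

For $0<s<s^*$, the coupling $P_s$ attaining (2.1.1) with $a=s$ lies in $\mathcal P$, and
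$$h_{P_s}(s)=J(s,\sigma s)<J(s,\gamma\sigma s)\le0 .$$
At $s=0$, the comonotone coupling has $H_P(0)=\int_0^1w(Q_1)(Q_1-\sigma Q_2)\,du<0$, because $\sigma>\kappa\ge\kappa_0$. This proves (B2). ∎

For errors ordered in dispersion, the answer is complete, including the boundary case.

**Corollary 2.1.1.** Assume (C1), (C2), (A1) and (A2), and let $\Delta=\sigma Q_2-Q_1$.

(a) If $\Delta$ is non-increasing and not constant, a copula-free improvement exists.

(b) If $\Delta$ is non-decreasing, possibly constant, none exists.

In particular, if $F_1$ and $F_2$ agree up to translation, an improvement exists if and only if $\sigma<1$.

*Proof.* (a) We have $\int w(Q_1)\Delta=\int w(Q_1)(\Delta-\Delta(p))<0$. So $\sigma<\kappa_0\le\kappa$.

(b) Here $A(s)\le e^{-s\Delta(p)}E\Omega(Z_1)$, so (B1) follows from (2.1.3). Let $P$ be comonotone. If $\Delta$ is not constant, then $H_P(0)=-\int w(Q_1)\Delta<0$, and
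$$h_P(s)=\int_0^1w(Q_1)\big(e^{-s\Delta}-e^{-s\Delta(p)}\big)\,du<0\qquad(s>0).$$
Thus (B2) holds. If $\Delta\equiv d$, then $U=d$ under $P$. Property (S) and uniqueness of the BLEE then force $\psi=0$ on $[d,\infty)$. In both cases Lemmas 2.1.2 and 2.1.3 apply. ∎

Say that $\delta_\psi$ is of **truncation type** if $\psi$ vanishes on some half-line $[t_1,\infty)$. This class contains every estimator that leaves $X_1$ unchanged when $X_1\le X_2$, such as isotonic regression with any fixed weights. It has its own threshold.

**Theorem 2.1.3.** Assume (C1), (C2), (A1) and (A2). Let $F_1=F_2$ be symmetric about zero, and let $W$ be even. A copula-free improvement of truncation type exists if and only if $\sigma\le1/2$. In that case $\min\{X_1,X_2\}$ is one, whatever the choice of $W$.

*Proof.* Let $Z\sim F_1$, and write $x_\pm=\max(\pm x,0)$.

Suppose $\sigma\le1/2$. The error of $\min\{X_1,X_2\}$ is $V=\min\{Z_1,\sigma Z_2+\lambda\}$. We have
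$$W(V_-)\le W((Z_1)_-)+W((\sigma Z_2+\lambda)_-).\tag{2.1.10}$$
Under any coupling, $V$ is stochastically no larger than
$$\min\{Z,\sigma Z+\lambda\}=Z-((1-\sigma)Z-\lambda)_+ .$$
Since $W$ is superadditive on $[0,\infty)$,
$$EW(V_+)\le EW(Z_+)-EW\big(((1-\sigma)Z-\lambda)_+\big).$$
Adding the two bounds and using symmetry,
$$EW(V)-R_0\le EW\big((\sigma Z-\lambda)_+\big)-EW\big(((1-\sigma)Z-\lambda)_+\big)\le0 .$$
Under independence and $\lambda=0$, inequality (2.1.10) is strict with positive probability. So $\min\{X_1,X_2\}$ is an improvement.

Suppose $\sigma>1/2$. Choose $\gamma\in(0,1)$ with $\gamma\sigma>1-\sigma$. As $W$ is even, $\Omega$ grows subexponentially in both directions. Hence, for $s_1\le s<s^*$,
$$A(s)=E[\Omega(Z)e^{s(1-\sigma)Z};Z>0]\le K\,Ee^{\gamma\sigma sZ}\le KM(s)^\gamma .$$
So (B1) holds, and Lemmas 2.1.2 and 2.1.3 exclude improvements of truncation type. ∎

**Remark 2.1.1.** If $Z_2$ has a finite essential infimum $m$, an improvement exists for every $\sigma$. Indeed $X_2-\sigma m\ge\theta_1$, so $\min\{X_1,X_2-\sigma m\}$ never has larger loss than $X_1$. Its risk is strictly smaller under independence at $\lambda=0$.

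**Remark 2.1.2.** Under squared error, $\sigma<\kappa_0$ is equivalent to $\rho_{\max}\,\mathrm{sd}(X_2)<\mathrm{sd}(X_1)$, where $\rho_{\max}$ is the largest correlation the marginals allow. This is the inequality $\rho\sigma_2<\sigma_1$ of Garg and Misra (2021, Example 2.1.1), imposed at the largest feasible $\rho$. It is sufficient for a copula-free improvement. Example 2.1.2 below shows that it is not necessary.

**Example 2.1.1.** Let $Z_1,Z_2$ be standard normal and $W(t)=t^2$. There are three regimes:

| Scale ratio | Copula-free improvements |
|---|---|
| $\sigma\le1/2$ | $\min\{X_1,X_2\}$ is one |
| $1/2<\sigma<1$ | Some exist, but none is of truncation type |
| $\sigma\ge1$ | None exists |

For $\sigma\le1$, Corollary 2.1.1 of Garg and Misra (2021) shows that $\min\{X_1,(X_1+X_2)/2\}$ improves on $X_1$ under every *Gaussian* copula. For $\sigma>1/2$, Theorem 2.1.3 shows that it is worse than $X_1$ for some other copula and some $\lambda$.

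An explicit improvement is available for each $\sigma<1$. The function $ze^{az}$ is bounded below by the non-decreasing function that equals it for $z\ge-1/a$ and equals $-1/(ea)$ otherwise. The rearrangement inequality then gives, for every coupling,
$$E[Z_1e^{-aU}]\ge j:=a(1-\sigma)e^{a^2(1-\sigma)^2/2}-\frac{e^{a^2\sigma^2/2}}{ea}\,\Phi\Big(a\sigma-\frac1a\Big),\qquad Ee^{-2aU}\le e^{2a^2(1+\sigma)^2},$$
where $\Phi$ is the standard normal distribution function. We have $j>0$ for small $a$. Expanding the square shows that
$$X_1-\epsilon e^{-aD},\qquad0<\epsilon<2j\,e^{-2a^2(1+\sigma)^2},\tag{2.1.11}$$
has risk below $R_0$ for all $\lambda\ge0$ and all couplings.

**Example 2.1.2.** Take squared error. First let $Z_1$ be standard logistic and $Z_2$ standard normal. For $a>1$ and every $b$, the integral (2.1.1) diverges to $+\infty$ at $u=1$. So $\kappa=\infty$, and an improvement exists however noisy $X_2$ is.

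Next let $Z_2$ be standard Laplace. Let $Z_1$ be standard Laplace with probability $1-\epsilon$, and Laplace with scale $L>2$ with probability $\epsilon$. Then $b^*=1$, and $J(a,b)=\infty$ whenever $aL-b>1$. This gives $\kappa\ge L/2$. The hazard rate of $|Z_1|$ is at least $1/L$, so $LQ_2-Q_1$ is non-decreasing and $\kappa\le L$. On the other hand, $\kappa_0\to1$ as $\epsilon\to0$. Thus $\kappa$ can be finite and arbitrarily larger than $\kappa_0$.

### 2.2. Estimation of the Larger Location Parameter $\theta_2$

The pair $(-X_2,-X_1)$ has ordered parameters $-\theta_2\le-\theta_1$ and the same difference $D$. So all results of Section 2.1 apply to $\theta_2$, with errors $(-\sigma Z_2,-Z_1)$ and loss $W(-t)$, provided these satisfy the assumptions. Combining the two problems gives the following characterization.

**Corollary 2.2.1.** Let $W$ satisfy (C1) and be strictly convex, with $\log W(t)=o(|t|)$ as $|t|\to\infty$. Let $Z_1$ and $Z_2$ have positive log-concave densities on $\mathbb R$. At least one of the two BLEEs has a copula-free improvement if and only if the laws of $Z_1$ and $\sigma Z_2$ are not translates of each other.

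*Proof.* The assumptions of Section 2.1 hold for both problems. If the laws are translates, Corollary 2.1.1(b) applies to both.

Otherwise, let $e_1,e_2$ be the quantile functions of the errors of the two BLEEs, and put
$$I_1=\int_0^1w(e_1)(e_1-e_2)\,du,\qquad I_2=\int_0^1w(e_2)(e_2-e_1)\,du .$$
Then $I_1+I_2=\int_0^1(w(e_1)-w(e_2))(e_1-e_2)\,du>0$, so some $I_i$ is positive. This is the condition $\sigma<\kappa_0$ in the problem of estimating $\theta_i$. Lemma 2.1.1 and Theorem 2.1.1 finish the proof. ∎

## 3. Copula-Free Improvements for Scale Parameters

Let $X_i=\theta_iS_i$ with $0<\theta_1\le\theta_2$, where $S_1,S_2>0$ have known marginal densities and an unknown copula. Take the loss $W(\log(d/\theta_1))$, with $W$ satisfying (C1) and (C2). This includes the squared logarithmic loss and the entropy loss $d/\theta_1-\log(d/\theta_1)-1$.

Taking logarithms turns the scale equivariant estimators $X_1\psi(X_2/X_1)$ into location equivariant ones. The next theorem is therefore the case $\sigma=1$ of Theorems 2.1.1 and 2.1.2 and Corollary 2.1.1.

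**Theorem 3.1.** Suppose that $Z_i=\log S_i$ satisfy (A1) and (A2), and let $\kappa$ be their critical ratio. The BSEE of $\theta_1$ has a copula-free improvement if $\kappa>1$, and has none if $\kappa<1$. If the ratio of the quantile function of $S_2$ to that of $S_1$ is monotone, an improvement exists exactly when this ratio is non-increasing and not constant.

**Example 3.1.** Use either of the two losses above. Let $S_1,S_2$ be both gamma, both Weibull, or both of power function type (density $\alpha x^{\alpha-1}$ on $(0,1)$), with shape parameters $\alpha_1,\alpha_2$. In each case the BSEE of $\theta_1$ has a copula-free improvement if and only if $\alpha_2>\alpha_1$.

To see this, note that $\log S_i$ has a log-concave density and is unbounded below. In the last two families, $\log S_i$ is $1/\alpha_i$ times a variable with a fixed law, so the quantile ratio is monotone. For the gamma family we use the result of Saunders and Moran (1978): for $0<u<v<1$, the ratio of the $v$-quantile to the $u$-quantile decreases as the shape parameter increases.

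## 4. Real Life Data Analysis

Garg and Misra (2021) analyse the mean speeds of British sprinters over 200 m and 100 m. They observe $x_1=9.617$ and $x_2=9.488$, and use the plug-in values $\sigma_1^2=0.0029$, $\sigma_2^2=0.0057$ and $\rho=0.848$. Their bivariate normal model gives the common estimate $9.66$.

Keep the normal marginals and treat the variances as known, but leave the copula unspecified. Since $\sigma_2>\sigma_1$, the estimator $X_1$ has no copula-free improvement.

For $\theta_2$ the relevant ratio is $\sigma_1/\sigma_2\approx0.713$, which lies in the middle regime of Example 2.1.1. With $a=0.35$, the upper bound on $\epsilon$ in (2.1.11) is about $0.093$. Hence
$$X_2+0.09\,\sigma_2\,e^{-0.35D/\sigma_2}$$
improves on $X_2$ under every copula. Its observed value is $9.500$. No estimator that equals $X_2$ whenever $X_1\le X_2$ has this property.

## 5. Concluding Remarks

When only the marginals are known, the existence of an equivariant improvement is decided, apart from one critical value of $\sigma$, by corrections of exponential form. Their first-order gain under the least favourable copula is the integral (2.1.1).

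Several questions remain open:

- We have not decided the case $\sigma=\kappa$ outside the setting of Corollary 2.1.1.
- The negative results concern equivariant estimators only.
- Heavy-tailed marginals are not covered. Nor is the scale loss $(d/\theta-1)^2$, which is not convex on the logarithmic scale.
- The estimators in Theorem 2.1.1 and (2.1.11) establish existence, and their guaranteed gains can be small. The largest gain that can be guaranteed under all copulas is unknown.
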